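# Optimal unbiased estimators and their supports in additive exposure models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a treatment can act on a unit in several ways and these actions add up, a causal effect has many linear unbiased estimators (LUEs). One can choose among them by minimizing the variance integrated against a prior. Kung and Sussman (2022) gave a sufficient condition for a set of exposures to be the support of a limit of such minimum integrated variance (MIV) LUEs. We determine all of these limits. Under every design, they are exactly the admissible LUEs, and each is described by a short sequence of priors. We then give necessary and sufficient conditions for the supports and signs of MIV LUEs, and of limits whose prior variances remain finite and positive on the support. These conditions do not involve the design, whereas the supports of other limits can depend on it. The adjugate hypothesis of Kung and Sussman is replaced by an exact combinatorial criterion, and we identify the few models in which their span hypothesis is necessary. For network interference, we obtain the whole optimal class in closed form.

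## 1 Introduction

In many experiments, a unit responds to more than its own treatment. It may also respond to the number of its treated neighbors, or to a second intervention. If these effects are additive, then outcomes observed under many exposures carry information about a single contrast. The analyst must decide which exposures to use and how to weight them.

Kung and Sussman (2022) approached this choice through minimum integrated variance linear unbiased estimators (MIV LUEs). Their main theorem on optimality concerns a set of exposures that supports an unbiased estimator and is closed under linear span. Such a set contains the support of a limit of MIV LUEs, and it equals that support if certain sums of adjugate entries are non-zero. The theorem does not say when these sums can be made non-zero, whether other supports occur, or which weights are possible.

In this paper, we answer these questions. We characterize the weights of every limit of MIV LUEs and show that the limits coincide with the admissible LUEs. We then give exact conditions on supports and signs. In particular, a closed set is the support of a limit if and only if it is a union of supports of atomic estimators, whatever the design. Closed sets turn out to be a vanishing fraction of the optimal supports as two exposure components grow.

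Section 2 reviews earlier work. Sections 3 and 4 set up the model and the estimators. Section 5 states the characterizations and applies them to two examples, and Section 6 discusses their scope. Proofs are in the appendices.

## 2 Background

Inverse probability weighting goes back to Horvitz and Thompson (1952), whose estimator Godambe and Joshi (1965) proved admissible among all unbiased estimators of a population total. Aronow and Samii (2017) carried the estimator over to interference through exposure mappings. Sussman and Airoldi (2017) introduced MIV LUEs for direct effects, and Kung and Sussman (2022) extended them to general additive exposures. More recent work studies admissibility under mean squared error (Karwa and Airoldi, 2023) and minimax risk (Kandiros et al., 2026; Karwa and Airoldi, 2026), without linking exposures through additivity. To our knowledge, Theorem 2 of Kung and Sussman remains the strongest result on optimal supports.

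A second line of work concerns general linear models. LaMotte (1982) characterized admissible linear estimators by a stepwise procedure. Stępniak (1987) showed that locally best estimators and their limits form a complete class. Such limits need not be admissible (see Stępniak, 1988), although they are when the parameter set is finitely generated (Synówka-Bejenka and Zontek, 2016). With two or more exposure components, the cone of prior variances is not finitely generated, so that result does not apply.

Finally, Ben-Tal and Teboulle (1990) and Hanke and Neumann (1993) described weighted least squares solutions as the weights range over all positive values. Our problem differs because the weights are not free. The design is fixed, and additivity ties the prior variances of different exposures together.

## 3 Exposure Models

Consider $n$ units and a treatment allocation $\mathbf z$ drawn from a known design on a finite set. The outcome of unit $i$ depends on $\mathbf z$ only through its exposure $f(i,\mathbf z)$. Except in Theorem 2, we consider one unit and drop the index $i$. Its exposure set is
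$$\mathcal E=\{0,\dots,m_1\}\times\dots\times\{0,\dots,m_K\},\qquad m_k\ge1,$$
and $p(e)$ is the probability of exposure $e$. For a single unit, a *design* means a probability vector $p$ on $\mathcal E$. We always require $p(e)>0$ for all $e$.

**Assumption 1 (Additivity).** The potential outcomes are
$$Y(e)=\alpha+\sum_{k=1}^K\sum_{j=1}^{m_k}\theta_{k,j}\,\mathbb I\{e_k=j\}=v_e^T\theta .$$

Here $\theta\in\mathbb R^{|\Theta|}$ lists the $|\Theta|=1+\sum_km_k$ unrestricted parameters. The vectors $v_e\in\{0,1\}^{|\Theta|}$ are distinct, have first coordinate one, and span $\mathbb R^{|\Theta|}$.

**Definition 1 (Additive functions and closed sets).** A function $\ell(e)=v_e^T\lambda$ is *additive*. A function is *additive on* $G\subseteq\mathcal E$ if it agrees on $G$ with an additive function. Let $V(G)=\operatorname{span}\{v_e:e\in G\}$ and $\operatorname{cl}(G)=\{e:v_e\in V(G)\}$. The set $G$ is *closed* if $\operatorname{cl}(G)=G$.

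Zero sets of additive functions are closed, as are product sets and intersections of closed sets. We write $\Pi_G$ for the orthogonal projection onto $V(G)^\perp$.

*Example 1 (Two components).* For $K=2$, exposures are cells $(i,j)$ of a table, or edges of a bipartite graph on its rows and columns. Additive functions have the form $\ell(i,j)=x_i-y_j$, and we call $x_i$ and $y_j$ *potentials*. Suppose that $G$ is a connected graph with rows $R$ and columns $C$. An additive function vanishing on $G$ has constant potential on these rows and columns, so $\operatorname{cl}(G)=R\times C$.

*Example 2 (Network interference).* For a unit with $D\ge1$ neighbors, let $e=(d,z)$ record the number of treated neighbors and the unit's own binary treatment. This is Example 1 with $m_1=D$ and $m_2=1$.

## 4 Linear Unbiased Estimators

The estimand is $\theta_{1,m_1}=t^T\theta$. We identify the estimator $w(e^{obs})Y(e^{obs})$ with its weight function $w$. It equals $\sum_ec(e)HT_e$, where $c=pw$ and $HT_e=Y(e)\mathbb I\{e^{obs}=e\}/p(e)$. It is an LUE exactly when
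$$\sum_e c(e)v_e=t. \tag{1}$$
Its variance is then
$$\theta^TM(w)\theta-(t^T\theta)^2,\qquad M(w)=\sum_ep(e)w(e)^2v_ev_e^T. \tag{2}$$
An LUE is *admissible* if no other LUE has variance at most as large for every $\theta$ and smaller for some $\theta$.

Following Kung and Sussman, an LUE is *atomic* (an ALUE) if its support is minimal under inclusion. This holds exactly when the vectors $v_e$ on its support are linearly independent. Indeed, a dependence can be used to cancel one weight, while independence makes the solution of (1) on that support unique.

**Definition 2 (Feasible sign pattern).** A pattern $s:\mathcal E\to\{-1,0,1\}$ is *feasible* if $s=\operatorname{sign}c$ for a solution $c$ of (1).

Neither the feasible patterns nor the supports of ALUEs depend on the design.

*Example 1 (continued).* Regard $c(i,j)$ as a flow from row $i$ to column $j$. Equation (1) says that one unit flows from row $m_1$ to row $0$, with conservation at all other vertices. This is the familiar electrical view of two-way layouts (Tjur, 1991).

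## 5 Optimal Linear Unbiased Estimators

### 5.1 MIV LUEs and Their Limits

A mean-zero prior with covariance $\Sigma\succeq0$ gives $Y(e)$ the variance $q_\Sigma(e)=v_e^T\Sigma v_e$. By (2), the integrated variance of an LUE is $\sum_ep(e)q_\Sigma(e)w(e)^2$ minus a constant. The next lemma is the usual weighted least squares solution.

**Lemma 1.** *Let $F$ contain the support of an LUE, and let $q>0$ on $F$. Among LUEs supported in $F$, exactly one minimizes $\sum_Fpqw^2$. It is the only one for which $wq$ is additive on $F$, and for $e\in F$,*
$$w(e)=\frac{v_e^TA^{-1}t}{q(e)},\qquad A=\sum_{e'\in F}\frac{p(e')}{q(e')}v_{e'}v_{e'}^T, \tag{3}$$
*where $A$ is inverted on $V(F)$.*

**Definition 3 (MIV LUEs and limits).** If $q_\Sigma>0$ on $\mathcal E$, the *MIV LUE* $w_\Sigma$ is the minimizer for $F=\mathcal E$ and $q=q_\Sigma$. A *limit* is an estimator $w=\lim_\nu w_{\Sigma_\nu}$, with the design held fixed. It is *regular* if the priors can be chosen so that $q_{\Sigma_\nu}(e)$ has a finite positive limit for each $e\in\operatorname{supp}(w)$.

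The limits constructed by Kung and Sussman are regular. We use their construction in the following form.

**Lemma 2.** *Let $F$ be closed and contain the support of an LUE, and let $B\succ0$. As $\eta\to\infty$, the MIV LUE for $\eta\Pi_F+B$ converges to the minimizer $w^{F,B}$ given by Lemma 1 with $q=q_B$. This limit is regular.*

In this language, their Theorem 2 states that a closed set $F$ which is the support of an LUE contains the support of a limit. Their adjugate condition for equality asks that the numerators in (3) be non-zero.

### 5.2 Characterization of Limits of MIV LUEs

We first describe the weights of every limit.

**Theorem 1.** *Fix any design. For an LUE $w$, the following are equivalent.*

*(a) $w$ is a limit of MIV LUEs.*

*(b) For every non-empty $G\subseteq\mathcal E$, there is a $\Sigma\succeq0$ such that $q_\Sigma$ is not identically zero on $G$ and $wq_\Sigma$ is additive on $G$.*

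*(c) There are closed sets $\mathcal E=G_0\supsetneq G_1\supsetneq\dots\supsetneq G_r=\emptyset$, with $r\le|\Theta|$, and matrices $\Sigma_1,\dots,\Sigma_r\succeq0$ such that, for each $j$,*
$$wq_{\Sigma_j}\text{ is additive on }G_{j-1},\qquad G_j=\{e\in G_{j-1}:q_{\Sigma_j}(e)=0\}.$$

*(d) $w$ is admissible.*

Part (c) says that the exposures split into layers. On each layer, the weight is an additive function divided by a prior variance, and both vanish on all later layers. By (b), the layers can be found without backtracking, so at most $|\Theta|$ semidefinite feasibility problems decide whether a given LUE is a limit.

The stepwise form of (c) is in the spirit of LaMotte (1982), and (d)$\Rightarrow$(a) is a complete class statement of the kind proved by Stępniak (1987). The new point is that (b) survives passage to the limit, so that no limit is inadmissible. In fact, limits cannot be improved even by nonlinear estimators that pool the data of all units.

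**Theorem 2.** *Let each of $n$ units follow its own additive model, with positive exposure probabilities and with parameters varying freely across units. Let $w_i$ be a limit of MIV LUEs for unit $i$, and put*
$$T(\mathbf z,y)=\frac1n\sum_{i=1}^nw_i(f(i,\mathbf z))\,y_i .$$
*Suppose that an estimator $g(\mathbf z,Y^{obs})$ is unbiased for the average effect and that its variance never exceeds that of $T(\mathbf z,Y^{obs})$. Then $g(\mathbf z,y)=T(\mathbf z,y)$ for all $y\in\mathbb R^n$ and all $\mathbf z$ of positive probability.*

Both theorems are proved in Appendix B.

### 5.3 Characterization of Supports

By Lemma 1, a MIV LUE has the signs of an additive function. The converse for feasible patterns would be immediate if prior variances could be chosen freely, but they cannot. With $K$ binary components, priors have $O(K^2)$ parameters, while LUEs have $2^K-K-1$. Nevertheless, a prior of rank one plus a small multiple of the identity always suffices.

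**Lemma 3.** *Let $s$ be feasible with support $S$, and let $\ell$ be additive with $\operatorname{sign}\ell=s$ on $S$. For every design, there is a matrix $B=\mu\mu^T+\varepsilon I$, with $\varepsilon>0$, such that the weights $\ell/q_B$ on $S$ and zero elsewhere form an LUE.*

We obtain $\mu$ by minimizing a convex function whose gradient is the bias. This leads to exact conditions on signs, and hence on supports.

**Theorem 3.** *Let $s$ be a feasible sign pattern with support $S$.*

*(i) Under any given design, $s$ is the sign pattern of a MIV LUE if and only if $s=\operatorname{sign}\ell$ on $\mathcal E$ for some additive $\ell$.*

*(ii) Under any given design, $s$ is the sign pattern of a regular limit if and only if $s=\operatorname{sign}\ell$ on $\operatorname{cl}(S)$ for some additive $\ell$.*

*(iii) The pattern $s$ is that of a limit under at least one design if and only if there are closed sets $\mathcal E=G_0\supsetneq\dots\supsetneq G_r=\emptyset$ and additive functions $\ell_j$ with $\ell_j=0$ on $G_j$ and $\operatorname{sign}\ell_j=s$ on $G_{j-1}\setminus G_j$.*

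For closed sets, the criterion needs no signs and covers all limits.

**Theorem 4.** *Fix any design. Let $F$ be closed and contain the support of an LUE. Let $F^*$ be the union of the supports of the ALUEs supported in $F$. Then every limit supported in $F$ is supported in $F^*$, and $\operatorname{supp}(w^{F,B})=F^*$ for Lebesgue-almost every $B\succ0$. In particular, $F$ is the support of a limit if and only if $F=F^*$.*

Thus the adjugate condition either holds for almost every $B$ under every design, or it never holds. The proofs are in Appendix C.

*Example 1 (continued).* Take $m_1=3$, $m_2=2$ and $F=\{(0,0),(3,0)\}\cup\{1,2\}^2$. This set is closed. It is the support of $HT_{(3,0)}-HT_{(0,0)}$ plus the interaction contrast on $\{1,2\}^2$. Every LUE supported in $F$ uses both $(0,0)$ and $(3,0)$, so $F^*$ consists of these two cells. Hence no design makes $F$ the support of a limit.

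### 5.4 Example: Two Exposure Components

For $K=2$, Theorem 3(ii) yields an explicit list.

**Corollary 1.** *Let $K=2$, and let $S\ne\emptyset$ meet exactly the rows $R$ and the columns $C$. Under any design, $S$ is the support of a regular limit if and only if:*

*(a) $\{0,m_1\}\times C\subseteq S$;*

*(b) $(R\times C)\setminus S$ is a possibly empty union of product sets, no two of which share a row or a column;*

*(c) either $R=\{0,m_1\}$, or $R\times\{j\}\subseteq S$ for at least two columns $j$.*

The closed sets in this list are the product sets. When $m_1=m_2=m$, there are at most $4^m$ of them. Deleting from $\mathcal E$ a perfect matching between rows $1,\dots,m-1$ and columns $2,\dots,m$ already gives $(m-1)!$ supports. The closed supports are therefore a vanishing fraction of the total.

The restriction to regular limits cannot be removed from a criterion that ignores the design.

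**Proposition 1.** *Let $K=2$, $m_1=4$ and $m_2=3$. The set*
$$S=\mathcal E\setminus\{(1,2),(1,3),(2,3),(3,1),(3,2)\}$$
*is the support of a limit under some design, but not under the uniform design.*

We can also say exactly when closedness is necessary.

**Corollary 2.** *Under any design, all limits have closed supports if and only if $K=1$, or $K=2$ and $\min(m_1,m_2)=1$.*

Kung and Sussman exclude a four-term estimator in Example 2 because its support is not closed. That step needs a converse to their theorem. Corollary 2 supplies the converse for that example and shows that it fails in general.

### 5.5 Example: Network Interference

In Example 2, the semidefinite conditions of Theorem 1 can be solved. For an LUE $w$, let $J$ be the set of $d\in\{1,\dots,D-1\}$ whose row meets the support. The two weights in such a row have opposite signs. Whenever both weights in row $d$ are non-zero, put
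$$\Delta_d=\frac1{w(d,1)}-\frac1{w(d,0)} .$$

**Proposition 2.** *Fix any design in Example 2. An LUE with $J=\emptyset$ is a limit if and only if it is a convex combination of $HT_{(D,0)}-HT_{(0,0)}$ and $HT_{(D,1)}-HT_{(0,1)}$. An LUE with $J\neq\emptyset$ is a limit if and only if $w(D,z)>0>w(0,z)$ for $z=0,1$ and, for some $\sigma\in\{-1,1\}$,*
$$\min_{d\in J}\sigma\Delta_d\ \ge\ \max\{0,\sigma\Delta_0,\sigma\Delta_D\}. \tag{4}$$

This determines how much weight an intermediate number of treated neighbors can receive. Take $J=\{m\}$ and write $\alpha_3=c(m,0)$, as in the six-term example of Kung and Sussman.

**Corollary 3.** *Under the Bernoulli$(1/2)$ design, let $N=\binom Dm$. The largest value of $\alpha_3$ over limits with $J=\{m\}$ is $\sqrt{N/(N+2)}$.*

For priors with uncorrelated parameters, their Corollary 1 reports the maximum $N/(2N+2)$. Correlation more than doubles this value. For $D=3$ and $m=1$, it rises from $0.375$ to about $0.775$. The results of Sections 5.4 and 5.5 are proved in Appendix D.

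## 6 Discussion

We showed that minimizing integrated variance and taking limits produces every admissible LUE and nothing else. For regular limits, the design changes the sizes of the optimal weights but not which supports and signs are available. The proofs of Theorems 1–4 use only that $t\neq0$ and that the vectors $v_e$ are distinct, span the parameter space, and have first coordinate one. They therefore also cover other contrasts and models with selected interactions.

For a limit that is not regular, the possible supports under a given design are determined by Theorem 1(c) together with (1). We have not reduced this to a combinatorial test, and Proposition 1 shows that any such test must involve $p$. Our admissibility results also compare unbiased estimators only. Biased estimators can have smaller mean squared error (Karwa and Airoldi, 2023).

## A The Optimization Problem

*Proof of Lemma 1.* We have $t\in V(F)$, and $A$ is positive definite on $V(F)$. So (3) defines an LUE for which $wq$ is additive on $F$. Now let $w$ and $u$ be any LUEs supported in $F$, with $w(e)q(e)=v_e^T\lambda$ on $F$. By (1), $\sum_Fpqw(u-w)=\lambda^T(t-t)=0$. Hence
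$$\sum_Fpqu^2=\sum_Fpqw^2+\sum_Fpq(u-w)^2,$$
and $w$ is the unique minimizer. ∎

*Proof of Lemma 2.* Write $w=w^{F,B}$, and let $w_\eta$ be the MIV LUE for $\eta\Pi_F+B$. Since $F$ is closed, $q_{\Pi_F}$ vanishes exactly on $F$. Comparing $w_\eta$ with $w$ gives
$$\sum pq_Bw_\eta^2+\eta\sum pq_{\Pi_F}w_\eta^2\le\sum pq_Bw^2 .$$
Thus $w_\eta$ is bounded. Each limit point $u$ is an LUE supported in $F$ with $\sum pq_Bu^2\le\sum pq_Bw^2$, so $u=w$. On $F$, the prior variances equal $q_B$ for all $\eta$, which gives regularity. ∎

## B Characterizing Limits of MIV LUEs

We prove (a)$\Rightarrow$(b)$\Rightarrow$(c) in Theorem 1, and then prove Theorem 2 using only (c). The case $n=1$ of that argument gives (c)$\Rightarrow$(d). We finish with (d)$\Rightarrow$(a).

### B.1 From Limits to Layers

*Proof of (a)$\Rightarrow$(b).* Let $w_{\Sigma_\nu}\to w$ and $P=I-\Pi_G$, and put
$$\Sigma'_\nu=\frac{P\Sigma_\nu P}{\sum_{e\in G}q_{\Sigma_\nu}(e)} .$$
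Then $\sum_Gq_{\Sigma'_\nu}=1$. Since $\sum_Gv_ev_e^T\succeq\kappa P$ for some $\kappa>0$, we have $\operatorname{tr}\Sigma'_\nu\le1/\kappa$. Along a subsequence, $\Sigma'_\nu\to\Sigma\succeq0$ with $\sum_Gq_\Sigma=1$.

On $G$, the function $q_{\Sigma'_\nu}$ is a multiple of $q_{\Sigma_\nu}$. By Lemma 1, $w_{\Sigma_\nu}q_{\Sigma'_\nu}$ is therefore additive on $G$. Such functions form a linear subspace of $\mathbb R^G$, so their limit $wq_\Sigma$ is additive on $G$. ∎

*Proof of (b)$\Rightarrow$(c).* Starting from $G_0=\mathcal E$, apply (b) to $G_{j-1}$ to obtain $\Sigma_j$ and $G_j\subsetneq G_{j-1}$. The set $G_j$ consists of the $e$ with $v_e\in\bigcap_{l\le j}\operatorname{Null}(\Sigma_l)$, so it is closed. Hence $\dim V(G_j)$ falls at each step, and $r\le|\Theta|$. ∎

### B.2 From Layers to Admissibility

The induction below refines that of Godambe and Joshi (1965). The differencing in Step 1 is a standard device for functional equations (Kagan et al., 1973).

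*Proof of Theorem 2.* Let $G_{i,j}$ and $\Sigma_{i,j}$ satisfy (c) for $w_i$. Discard allocations of probability zero, and set $h=g-T$. For all parameter values, expectations over the design satisfy
$$\mathbb Eh=0,\qquad \mathbb Eh^2+2\,\mathbb E(hT)\le0. \tag{5}$$
By Cauchy–Schwarz, $\mathbb Eh^2\le4\,\mathbb ET^2$. Applying this to the constant potential outcomes $Y_i\equiv y_i$ shows that $|h(\mathbf z,y)|\le C\|y\|$ for a constant $C$.

**Step 1: the conditional means of $h$ are affine.** Fix $i$ and the parameters of the other units. Define
$$H_e(x)=\sum_{\mathbf z:\,f(i,\mathbf z)=e}\mathbb P(\mathbf z)\,h\big(\mathbf z,(x,Y_{-i}(\mathbf z))\big),$$
where $x$ occupies coordinate $i$. Each $H_e$ is bounded by a multiple of $1+|x|$. By (5), $\sum_eH_e(v_e^T\theta)=0$ for every parameter vector $\theta$ of unit $i$.

Fix $e$ and $\tau\in\mathbb R$. No two of the vectors $v_{e'}$ are proportional. So for each $e'\ne e$, there is a direction $\xi_{e'}$ with $v_{e'}^T\xi_{e'}=0$ and $v_e^T\xi_{e'}=\tau$. Taking finite differences in all these directions removes every term except $H_e$. The difference of $H_e$ of order $|\mathcal E|-1$ and step $\tau$ therefore vanishes.

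It follows that $k\mapsto H_e(x+k\tau)$ is a polynomial on $\mathbb Z$, and the growth bound makes its degree at most one. Thus $H_e(x+\tau)+H_e(x-\tau)=2H_e(x)$ for all $x$ and $\tau$. A locally bounded solution of Jensen's equation is affine, so
$$H_e(x)=a_e+b_ex,\qquad\sum_eb_ev_e=0. \tag{6}$$
The contribution of unit $i$ to $n\,\mathbb E(hT)$ is
$$\sum_ew_i(e)\big(a_eY_i(e)+b_eY_i(e)^2\big). \tag{7}$$

**Step 2: choosing a prior.** Define the *level* of unit $i$ at a point $(\mathbf z,y)$ to be $0$ if $y_i=0$. Otherwise, it is the $j$ with $f(i,\mathbf z)\in G_{i,j-1}\setminus G_{i,j}$. Suppose that $h\not\equiv0$. Among the points where $h\ne0$, choose $(\mathbf z^*,y^*)$ with the smallest sum of levels, and call its levels $j_1,\dots,j_n$.

We give the units independent priors. If $j_i=0$, the parameters of unit $i$ are zero. Otherwise, write $\Sigma_{i,j_i}=\sum_l\zeta_l\zeta_l^T$. At $e^*=f(i,\mathbf z^*)$ we have $q_{\Sigma_{i,j_i}}(e^*)>0$, so we may assume $v_{e^*}^T\zeta_1\ne0$. Draw the parameters of unit $i$ uniformly from the list of vectors $\pm\kappa\zeta_l$, where $\kappa=y_i^*/v_{e^*}^T\zeta_1$. This prior has mean zero and covariance proportional to $\Sigma_{i,j_i}$.

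At every atom of the product prior, $Y_i$ vanishes on $G_{i,j_i}$, so unit $i$ always has level at most $j_i$. At one atom, the allocation $\mathbf z^*$ produces the outcomes $y^*$.

**Step 3: the cross term averages to zero.** If $j_i=0$, then (7) is zero. Otherwise, fix an atom for the other units. For $e\notin G_{i,j_i-1}$, every point appearing in $H_e$ has a smaller sum of levels than $(\mathbf z^*,y^*)$. Hence $H_e\equiv0$ and $b_e=0$.

On $G_{i,j_i-1}$, we have $w_i(e)q_{\Sigma_{i,j_i}}(e)=v_e^T\lambda$ for some $\lambda$. The average of (7) over the prior of unit $i$ is therefore proportional to $\sum_eb_ev_e^T\lambda$, which is zero by (6).

Averaging (5) over the product prior now shows that $\mathbb Eh^2=0$ at every atom. This contradicts $h(\mathbf z^*,y^*)\ne0$. ∎

### B.3 From Admissibility to Limits

For completeness, we adapt the argument of Arrow et al. (1953).

*Proof of (d)$\Rightarrow$(a).* For $\Sigma\succ0$, let $L(\Sigma)=M(w_\Sigma)-M(w)$ and
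$$\phi(\Sigma)=\operatorname{tr}\Sigma L(\Sigma)=\min_{u\text{ an LUE}}\operatorname{tr}\Sigma\big(M(u)-M(w)\big)\le0 .$$
Both functions are continuous by (3). For $0<\varepsilon<1/|\Theta|$, let $\Sigma_\varepsilon$ maximize $\phi$ on the compact convex set $\mathcal K_\varepsilon=\{\Sigma\succeq\varepsilon I:\operatorname{tr}\Sigma=1\}$. For $\Sigma\in\mathcal K_\varepsilon$ and $0<\tau<1$, put $\Sigma^\tau=(1-\tau)\Sigma_\varepsilon+\tau\Sigma$. Then
$$\phi(\Sigma_\varepsilon)\ge\phi(\Sigma^\tau)\ge(1-\tau)\phi(\Sigma_\varepsilon)+\tau\operatorname{tr}\Sigma L(\Sigma^\tau).$$
So $\operatorname{tr}\Sigma L(\Sigma^\tau)\le\phi(\Sigma_\varepsilon)\le0$. Letting $\tau\to0$ gives $\operatorname{tr}\Sigma L(\Sigma_\varepsilon)\le0$ for all $\Sigma\in\mathcal K_\varepsilon$.

The choice $\Sigma=I/|\Theta|$ shows that $w_{\Sigma_\varepsilon}$ is bounded. Let $u$ be a limit point as $\varepsilon\to0$. Then $\operatorname{tr}\Sigma(M(u)-M(w))\le0$ for all $\Sigma\succ0$, so $M(u)\preceq M(w)$. If $u\ne w$, the variance of $(u+w)/2$ never exceeds that of $w$. By strict convexity, it is smaller when $Y\equiv1$. This contradicts admissibility, so $w=u$ is a limit. ∎

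## C Characterizing Supports

The use of a convex function to match linear constraints follows the pattern of Birch's (1963) theorem for log-linear models.

*Proof of Lemma 3.* For $e\in S$, put $u_e=s(e)v_e$ and $a_e=p(e)|\ell(e)|>0$. By feasibility, $t=\sum_Sb_eu_e$ with all $b_e>0$. The cone
$$\Omega=\{\mu\in V(S):u_e^T\mu>0\text{ for all }e\in S\}$$
is open in $V(S)$. It is non-empty because it contains the projection onto $V(S)$ of the coefficient vector of $\ell$. On $\Omega$, define
$$\Phi(\mu)=t^T\mu+\sum_{e\in S}\frac{a_e}{u_e^T\mu}=\sum_{e\in S}\Big(b_e\,u_e^T\mu+\frac{a_e}{u_e^T\mu}\Big).$$
On a sublevel set of $\Phi$, each $u_e^T\mu$ stays in a compact subset of $(0,\infty)$. Since the $u_e$ span $V(S)$, the sublevel sets are compact. So $\Phi$ has a minimizer $\mu_0\in\Omega$, where its gradient vanishes.

Now define the $V(S)$-valued map
$$\Psi(\mu,\varepsilon)=\sum_{e\in S}\frac{a_eu_e}{(u_e^T\mu)^2+\varepsilon\|u_e\|^2},$$
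which is smooth near $(\mu_0,0)$. The vanishing gradient says that $\Psi(\mu_0,0)=t$. The derivative of $\Psi$ in $\mu$ at this point is $-2\sum_Sa_eu_eu_e^T/(u_e^T\mu_0)^3$, which is negative definite on $V(S)$. By the implicit function theorem, $\Psi(\mu,\varepsilon)=t$ has a solution $\mu$ for each small $\varepsilon>0$. With $B=\mu\mu^T+\varepsilon I$, this equation reads $\sum_Sp(e)\ell(e)v_e/q_B(e)=t$, which is (1). ∎

*Proof of Theorem 3.* (i) Necessity follows from Lemma 1. Conversely, Lemma 3 gives an LUE $w$ with sign pattern $s$ and $wq_B=\ell$ on $S$. Both sides vanish off $S$, so $w=w_B$ by Lemma 1.

(ii) For sufficiency, the same construction gives $wq_B=\ell$ on $F=\operatorname{cl}(S)$. Hence $w=w^{F,B}$, which is a regular limit by Lemma 2.

For necessity, let $w=\lim w_{\Sigma_\nu}$ along priors as in the definition of regularity, and let $P=I-\Pi_S$. The sums $\sum_Sq_{\Sigma_\nu}$ are bounded, so $P\Sigma_\nu P$ is bounded as in Appendix B.1. Let $\Sigma$ be a subsequential limit. Along the subsequence, $q_{\Sigma_\nu}\to q_\Sigma$ on $\operatorname{cl}(S)$, so $wq_\Sigma$ is additive there. This function has sign pattern $s$, because $q_\Sigma>0$ on $S$ and $w=0$ off $S$.

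(iii) For necessity, use Theorem 1(c) and let $\ell_j$ agree with $wq_{\Sigma_j}$ on $G_{j-1}$. For sufficiency, take $\Sigma_j=\Pi_{G_j}$, and define $\tilde w=\ell_j/q_{\Sigma_j}$ on $G_{j-1}\setminus G_j$. Then $\operatorname{sign}\tilde w=s$. Let $c$ solve (1) with $\operatorname{sign}c=s$. Put $\tilde p=c/\tilde w$ on $S$ and $\tilde p=1$ elsewhere, and let $Z=\sum\tilde p$. Under the design $\tilde p/Z$, the weights $Z\tilde w$ form an LUE satisfying Theorem 1(c). ∎

*Proof of Theorem 4.* Let $w$ be a limit. Consider the polyhedron of LUEs $u$ supported in $\operatorname{supp}(w)$ with $uw\ge0$ everywhere. Suppose that it has a recession direction $\rho\ne0$. For small $\tau>0$, the LUE $w-\tau\rho$ then has weights no larger than those of $w$ in absolute value, and at least one is smaller. By (2), this contradicts admissibility.

The polyhedron is therefore bounded, and $w$ is a convex combination of its vertices. At a vertex, the vectors $v_e$ on the support are linearly independent, so each vertex is an ALUE. Thus $\operatorname{supp}(w)$ is a union of supports of ALUEs, which proves the first claim.

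Next, regard (3) as a rational function of an arbitrary $q\in(0,\infty)^F$. Given an ALUE $u$ supported in $F$, take $q=\tau$ on $\operatorname{supp}(u)$ and $q=1$ elsewhere. The minimizer satisfies $\sum_Fpqw^2\le\tau\sum pu^2$. As $\tau\to0$, it stays bounded and tends to zero off $\operatorname{supp}(u)$, so it tends to $u$. Hence, for each $e\in F^*$, the rational function $w(e)$ is not identically zero.

Choose $q$ at which none of these functions vanishes. The sign pattern $s$ of the minimizer $w$ is feasible and non-zero on $F^*$. On $F$, it is the sign of an additive function $\ell$ agreeing with $wq$. Lemma 3 gives $B_0\succ0$ and an LUE $w'$ with sign pattern $s$ and $w'q_{B_0}=\ell$ on $F$. By Lemma 1, $w'=w^{F,B_0}$.

For $e\in F^*$, the rational function $B\mapsto w^{F,B}(e)$ is therefore not identically zero, so it vanishes only on a null set. Lemma 2 and the first claim now give $\operatorname{supp}(w^{F,B})=F^*$ for almost every $B$. ∎

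## D Examples

### D.1 Two Exposure Components

*Proof of Corollary 1.* Suppose that $S$ is the support of a regular limit. By Theorem 3(ii), the flow runs from higher to lower potential on every edge of $S$. By (1), every vertex other than row $m_1$ has an incoming edge, and every vertex other than row $0$ has an outgoing edge. So each vertex lies on a descending path from row $m_1$ to row $0$.

The graph is therefore connected, and all other potentials lie strictly between $x_0$ and $x_{m_1}$. Since $\operatorname{cl}(S)=R\times C$,
$$S=\{(i,j)\in R\times C:x_i\ne y_j\}.$$
This gives (a) and (b). Each row of $R\setminus\{0,m_1\}$ has a column above it and a column below it. If such a row exists, a highest and a lowest column are distinct and tie with no row, which gives (c).

Conversely, set $x_{m_1}=4$ and $x_0=0$. If $R\ne\{0,m_1\}$, give the two columns in (c) the potentials $3$ and $1$. Give the remaining vertices potentials in $(1,3)$, equal within each product set in (b) and otherwise distinct. Then $x_i-y_j$ has support $S$ within $R\times C$. By (a) and (c), every edge of $S$ lies on a descending path from row $m_1$ to row $0$. The average of the unit flows along all such paths has the sign of $x_i-y_j$ on $R\times C\supseteq\operatorname{cl}(S)$. Theorem 3(ii) applies. ∎

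*Proof of Proposition 1.* With rows $0,\dots,4$ and columns $0,\dots,3$, the table
$$c=\frac18\begin{pmatrix}-1&-3&-2&-2\\-1&1&0&0\\-2&1&1&0\\-1&0&0&1\\5&1&1&1\end{pmatrix}$$
solves (1) and has support $S$. Apply Theorem 3(iii) with $G_1=\{1,2,3\}^2$, $G_2=\{1,2\}^2\cup\{(3,3)\}$ and $G_3=\emptyset$. For $\ell_1$, take $x=(-1,0,0,0,2)$ and $y=(1,0,0,0)$. Take $\ell_2=0$. For $\ell_3$, take $x=(0,1,2,1,0)$ and $y=(0,0,1,0)$. This proves the first claim.

Now let $w$ be any limit with support $S$. Take new sets $G_j$ and matrices $\Sigma_j$ from Theorem 1(c), and let the additive function $\ell_j$ agree with $wq_{\Sigma_j}$ on $G_{j-1}$. Put $Q=\{1,2,3\}^2$ and $H=S\cap Q$. Let $U$ be one of the triples
$$\{0\}\times\{1,2,3\},\qquad\{4\}\times\{1,2,3\},\qquad\{1,2,3\}\times\{0\}.$$
We claim that $w$ takes the same value on the first two cells of $U$.

Let $j$ be the first index with $Q\cup U\not\subseteq G_j$. The function $\ell_j$ vanishes on $Q\setminus H$, which connects all rows and columns of $Q$. So $\ell_j$ vanishes on $Q$ and is constant on $U$. Since $w\ne0$ on $H$, we get $q_{\Sigma_j}=0$ on $H$.

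If $\ell_j$ vanished on $U$, then so would $q_{\Sigma_j}$. As $H\cup U$ is connected, this would give $G_j\supseteq\operatorname{cl}(H\cup U)\supseteq Q\cup U$, contrary to the choice of $j$. Hence $q_{\Sigma_j}>0$ and $w=\ell_j/q_{\Sigma_j}$ on $U$. The vectors of the first two cells of $U$ differ by $v_{(2,1)}-v_{(2,2)}$ or by $v_{(1,1)}-v_{(2,1)}$. Both lie in $\operatorname{Null}(\Sigma_j)$, which proves the claim.

Under the uniform design, the same equalities hold for $c=pw$. Conservation in rows 1 and 2 then gives $c(1,1)=c(2,1)+c(2,2)$. Conservation in columns 1 and 2 gives $c(1,1)+c(2,1)=c(2,2)$. So $c(2,1)=0$, although $(2,1)\in S$. ∎

*Proof of Corollary 2.* If $K=1$, the $v_e$ are independent and every set is closed. If $K=2$ and $m_1=1$, conservation in the columns makes the support of every LUE a product set. If $K=2$ and $m_2=1$, the supports in Proposition 2, proved below, are product sets.

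If $K=2$ and $m_1,m_2\ge2$, then $\mathcal E\setminus\{(1,2)\}$ satisfies Corollary 1 and is not closed.

If $K\ge3$, let $X=\{0,m_1\}\times\{0,1\}^2\times\{0\}^{K-3}$ and $S=X\setminus\{\vec0\}$, so that $\operatorname{cl}(S)=X\neq S$. On $S$, put $c(e)=2^{e_2+e_3}/9$ when $e_1=m_1$, and $c(e)=-1/3$ when $e_1=0$. With $c=0$ off $S$, this solves (1). On $X$, it has the sign of $3\,\mathbb I\{e_1=m_1\}-e_2-e_3$. By Theorem 3(ii), $S$ is the support of a limit. ∎

### D.2 Network Interference

*Proof of Proposition 2.* **Necessity.** If $J=\emptyset$, then (1) makes $w$ an affine combination of the two two-term estimators. If one coefficient exceeds one, the corresponding two-term estimator dominates $w$. So a limit is a convex combination.

Now suppose that $J\ne\emptyset$, and first let $w=w_\Sigma$. Since $wq_\Sigma$ is additive,
$$\gamma=w(d,1)q_\Sigma(d,1)-w(d,0)q_\Sigma(d,0)$$
does not depend on $d$. It is non-zero because $J\neq\emptyset$. Exchanging the two columns reverses the signs of $\gamma$ and of every $\Delta_d$, so assume $\gamma>0$. The row sums in (1) then force $w(d,1)>0>w(d,0)$ for $0<d<D$, and $w(D,1)>0>w(0,0)$. The column sums give, for $d\in J$,
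$$c(D,0)\ge|c(d,0)|,\qquad -c(0,1)\ge|c(d,1)|. \tag{8}$$

In any row $d$, let $x$ and $y$ be the prior standard deviations of $Y(d,0)$ and $Y(d,1)$, and let $\rho=w(d,0)/w(d,1)$. Then
$$\gamma\Delta_d=x^2+y^2-\rho x^2-y^2/\rho .$$
If $\delta$ is the prior standard deviation of $\theta_{2,1}$, then $|x-y|\le\delta\le x+y$. For $d\in\{0,D\}$ we have $\rho>0$, so $\gamma\Delta_d\le(x-y)^2\le\delta^2$. For $d\in J$ we have $\rho<0$, so $\gamma\Delta_d\ge(x+y)^2\ge\delta^2$. This proves (4) with $\sigma=1$.

For a limit $w=\lim w_\nu$ with $J\neq\emptyset$, pass to a subsequence on which $\gamma$ has one sign, say positive. Fix $d\in J$. By (8), $w(D,0)>0>w(0,1)$. The inequalities $\Delta_0,\Delta_D\le\Delta_d$ for $w_\nu$ then keep $1/w_\nu(D,1)$ and $1/|w_\nu(0,0)|$ bounded. Hence $w(D,1)>0>w(0,0)$, and (4) passes to the limit.

**Sufficiency.** The two-term estimators are limits by Lemma 2. For a strict convex combination of them, put $\gamma=0$. If $J\ne\emptyset$, assume $\sigma=1$ and put $\gamma=1/\min_{d\in J}\Delta_d$. For $d\in R=J\cup\{0,D\}$, consider the equation
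$$w(d,1)(\kappa_d+1)^2-w(d,0)\kappa_d^2=\gamma .$$
Its discriminant is $4w(d,0)w(d,1)(1-\gamma\Delta_d)$, which is non-negative by the choice of $\gamma$. If the quadratic term vanishes, the linear term does not. So a real solution $\kappa_d$ exists.

Choose $\mu$ with $v_{(d,z)}^T\mu=\kappa_d+z$ on $F=R\times\{0,1\}$. Then $wq_{\mu\mu^T}$ is additive on $F$. The zero set $G$ of $q_{\mu\mu^T}$ in $F$ has at most one cell in each row, so every function is additive on $G$. The sets $\mathcal E\supseteq F\supsetneq G\supseteq\emptyset$ and the matrices $\Pi_F$, $\mu\mu^T$, $I$ satisfy Theorem 1(c), once any step between equal sets is omitted. ∎

*Proof of Corollary 3.* Here $p(d,z)$ is proportional to $\binom Dd$. Let $\alpha_3>0$, $a=c(D,1)$ and $b=-c(0,0)$. The row sums determine the other coefficients, and the column sums require $a+b=1+\alpha_3$. Since $\Delta_m<0$, we must take $\sigma=-1$. By Proposition 2, the estimator is a limit exactly when $a,b\in(0,1)$ and
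$$\psi(a),\ \psi(b)\le\frac{2N}{\alpha_3},\qquad\psi(x)=\frac1{1-x}-\frac1x .$$
The function $\psi$ is increasing, so such $a$ and $b$ exist exactly when $a=b=(1+\alpha_3)/2$ works. This means $\alpha_3<1$ and $4\alpha_3/(1-\alpha_3^2)\le2N/\alpha_3$, which is equivalent to $\alpha_3^2\le N/(N+2)$. ∎
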